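# The Complexity of Robust Sparse Recovery under Non-Convex Null Space Properties

Claude

*Autonomous unpublished manuscript*

**Abstract**—Non-convex penalties are used in sparse recovery because their null space conditions can be weaker than that of the $\ell_1$ norm. This work determines when such a condition makes recovery tractable. Every pair of sparsity-inducing penalties, one for the signal and one for the outliers, falls into one of three explicit classes. In the first, no matrix has the Double Null Space Property (DNSP). In the second, the DNSP already guarantees recovery by linear programming. In the third, recovery under the DNSP is NP-hard under randomized reductions, even when the null space constant is polynomially small. In particular, for every $0<p<1$, recovering a sparse vector of length $N$ is NP-hard when the $\ell_p$ null space constant is at most $N^{-c(1-p)}$, where $c>0$ is absolute. This is optimal up to the value of $c$, since basis pursuit succeeds below $N^{-(1-p)}$. Bounded weakly convex programs are also NP-hard on matrices for which they recover every sparse signal with large entries.

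**Index Terms**—Compressed sensing, robust sparse recovery, null space property, non-convex penalty, NP-hardness, lossless expander

## I. INTRODUCTION

A sparse signal $x\in\mathbb R^N$ is to be reconstructed from

$$y=Ax+e,\tag{1}$$

where $A\in\mathbb R^{M\times N}$ is known and $e$ is a sparse vector of outliers. Yang, Shen, Ma, Chen, Gu and So [1] study the general program

$$P_1:\quad\min_{\tilde x,\tilde e}\ \lambda F(\tilde x)+G(\tilde e)\quad\text{s.t.}\quad y=A\tilde x+\tilde e,\tag{2}$$

in which $F$ and $G$ are sparsity-inducing penalties. They show that its global minimizer is $(x,e)$ when $A$ has the Double Null Space Property (DNSP) for $(F,G)$ with a small enough constant.

The attraction of non-convex penalties is that this condition can hold when its $\ell_1$ counterpart fails. To benefit from it, one needs an efficient algorithm that works under the weaker condition. Chen and Gu [2] asked in what circumstances the sparse solution of such a program can be found tractably. We answer this question, for guarantees based on the null space, for all pairs of penalties.

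### A. Prior Work

Gribonval and Nielsen [3] showed that the null space constant of any sparsity-inducing penalty lies between those of $\ell_0$ and $\ell_1$. Recovery conditions for $\ell_p$, $p<1$, that improve on those for $\ell_1$ appear in [4], [5]. For a weakly convex penalty, a scaling argument shows that the constant equals that of $\ell_1$ [2, Theorem 2]; see also [6]. Our tractable case extends this argument. The generalized gradient methods of [1], [2] are proved to converge when the initial error is small relative to the inverse of the non-convexity.

Minimizing $\ell_0$, $\ell_p$ or a general concave penalty is NP-hard [7]–[9], but these results do not promise a null space condition. Computing null space constants is also hard [10], as is approximating the distortion of a subspace [11]. Those results concern checking a matrix, rather than decoding with a matrix known to be good. The lower bounds in [12]–[14] concern regression error and restricted Euclidean condition numbers.

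The closest results with a uniqueness promise are for discrete problems. Hecht and Safra [15] proved hardness of finding unique shortest lattice vectors in $\ell_p$, $p>2$. Kudria and Luo [16] proved that Euclidean lattice decoding is NP-hard at every fixed fraction of the minimum distance. In an integer lattice, a nonzero coordinate costs at least one. A null space property must also control real vectors with arbitrarily small entries. We know of no earlier NP-hardness result under the $\ell_p$ null space property for any $0<p<1$.

Our reduction borrows several ideas. Signed combinations of local labels come from [17], and a local-to-global theorem for short combinations is used in [15]. Recursive shortening of labels follows proof composition [18], [19]. Lemma 1 is a weighted form of the theorem of Kalev and Ta-Shma [20], which builds on [21], and we follow their proof. The link between lossless expansion and $\ell_1$ isometry is from [22].

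### B. Main Contribution

There are three results.

1) We classify all pairs $(F,G)$ according to whether the DNSP is vacuous, implies recovery by linear programming, or leaves recovery NP-hard (Theorem 1). For $\ell_p$, this locates the tractability threshold of the null space constant at $N^{-\Theta(1-p)}$ (Corollary 1).

2) We show that assuming large nonzero entries does not make bounded weakly convex programs tractable (Theorem 2).

3) Both results rest on a construction of hard matrices that nearly preserve the $\ell_1$ norm of vectors far denser than the signal (Theorem 3). Its main step is a local-to-global theorem for real combinations in which the number of labels per node can be an arbitrarily large power of the number of nodes.

### C. Organization

Section II gives the definitions. Section III states the classification, and Section IV treats signals with large entries. Section V constructs the hard matrices, and Section VI concludes. The main proofs are in the appendices.

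## II. PRELIMINARIES

### A. Notations

Write $\hat N=M+N$. Logarithms are to base 2. For a set $S$, the vector $w_S$ agrees with $w$ on $S$ and is zero elsewhere. For an integer $L$, the vector $w_L$ retains $L$ largest entries of $w$ in magnitude, and $w_{-L}=w-w_L$.

If $\pi$ is a map between finite sets and $\nu$ is a real vector indexed by its domain, the *push-forward* of $\nu$ is $(\pi\nu)(\sigma')=\sum_{\pi(\sigma)=\sigma'}\nu(\sigma)$. For $0<\theta\le1$, the function $\Phi_\theta(\nu)=\sum_\sigma|\nu(\sigma)|^\theta$ is subadditive and does not increase under push-forward.

### B. Sparsity-Inducing Penalties

**Definition 1** ([1], [3]). A function $F(w)=\sum_if(w_i)$ is a *sparsity-inducing penalty* if $f$ is even and not identically zero, $f(0)=0$, $f$ is non-decreasing on $[0,\infty)$, and $f(t)/t$ is non-increasing on $(0,\infty)$.

These conditions imply $f(t)>0$ for $t\ne0$. We write $g$ for the function defining $G$. The classification uses the Matuszewska-type exponent

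$$p(f)=\inf_{\beta>1}\frac1{\log\beta}\log\sup_{t>0}\frac{f(\beta t)}{f(t)}\in[0,1].$$

It equals $p$ for $f(t)=|t|^p$. It equals 1 whenever $f$ has finite slope at zero. This includes all weakly convex penalties, such as the minimax concave penalty (MCP) used in [1].

**Property 1.**

1) If $p(f)<p<1$, there is $C_f$ such that $f(\beta t)\le C_f\beta^pf(t)$ for all $\beta\ge1$ and all $t$.
2) If $p(f)=1$, there are $a_j>0$ such that $f(a_jt)/f(a_j)\to|t|$ for all $t$.

*Proof:* For 1), choose $\beta_0>1$ with $f(\beta_0t)\le\beta_0^pf(t)$ for all $t$, iterate, and take $C_f=\beta_0$. For 2), choose $t_j>0$ with $f(j^2t_j)\ge(1-1/j)j^2f(t_j)$. Then $f(t)/t$ varies by a factor of at most $(1-1/j)^{-1}$ on $[t_j,j^2t_j]$. Take $a_j=jt_j$. ∎

### C. Recovery under the Double Null Space Property

**Definition 2** ([1]). The *double null space constant* $\hat\gamma$ of $(A,F,G,k_1,k_2)$ is the least $\gamma\ge0$ such that

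$$F(u_{S_1})+G(v_{S_2})\le\gamma\big(F(u_{S_1^c})+G(v_{S_2^c})\big)\tag{3}$$

whenever $Au+v=0$, $|S_1|\le k_1$ and $|S_2|\le k_2$. If there is no such $\gamma$, then $\hat\gamma=\infty$. Restricting (3) to $v=0$ defines the ordinary null space constant $\gamma(A,F,k_1)$.

**Definition 3.** The input to the problem $\mathrm{REC}(F,G,\gamma)$ consists of rational $A,y$ and integers $k_1,k_2\ge1$. It is promised that $\hat\gamma\le\gamma$, and that (1) holds with a $k_1$-sparse $x$ and a $k_2$-sparse $e$. The task is to output $x$.

For $\gamma<1$ the answer is unique, because $(x,e)$ is the unique minimizer of $P_1$ with $\lambda=1$. An algorithm for REC may use any method.

We call a task *NP-hard* if a randomized polynomial-time algorithm that solves it with probability at least $1/2$ would imply $\mathrm{NP}=\mathrm{RP}$. We use the theorem of Valiant and Vazirani [23] in the following form. Suppose a randomized polynomial-time algorithm rejects every unsatisfiable Boolean circuit, and accepts every uniquely satisfiable circuit with probability at least $1/2$. Then $\mathrm{NP}=\mathrm{RP}$.

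## III. COMPLEXITY OF THE GENERAL RECOVERY PROBLEM

**Theorem 1.** There is an absolute constant $c>0$ with the following property. Let $F,G$ be sparsity-inducing penalties, and put $\Delta=\sup_{t>0}f(t)/g(t)$ and $p_0=\min(p(f),p(g))$.

1) If $\Delta=\infty$, then $\hat\gamma=\infty$ for every matrix and every $k_1\ge1$.
2) If $\Delta<\infty$ and $p_0=1$, then for every fixed $\gamma<1$, at most two linear programs solve $\mathrm{REC}(F,G,\gamma)$.
3) If $\Delta<\infty$ and $p_0<1$, then $\mathrm{REC}(F,G,\hat N^{-c(1-p_0)})$ is NP-hard.

*Proof:* See Appendix A.

Thus, unless $\mathrm{NP}=\mathrm{RP}$, the DNSP of a fixed pair of penalties guarantees efficient recovery only when it already guarantees recovery by $\ell_1$ methods. Table I lists examples. Case 1 also shows that Properties 3 and 4 of [1], stated there for arbitrary pairs, need a restriction on $(F,G)$.

**TABLE I.** Examples of the classification, with $0\le p<1$.

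| $F$ | $G$ | Recovery under the DNSP |
|---|---|---|
| $\ell_1$ | $\ell_p$ or MCP | no matrix qualifies |
| $\ell_p$ | $\ell_1$ | no matrix qualifies |
| $\ell_1$ or MCP | $\ell_1$ | linear programming |
| MCP | MCP | linear programming |
| $\ell_p$ or MCP | $\ell_p$ | NP-hard |

Without outliers, we obtain a dichotomy for ordinary compressed sensing.

**Corollary 1.** Consider recovering a $k$-sparse $x$ from $Ax$.

1) If $p(f)=1$, basis pursuit succeeds whenever $\gamma(A,F,k)<1$.
2) If $p(f)<1$, recovery is NP-hard under the promise $\gamma(A,F,k)\le N^{-c(1-p(f))}$. This holds even if $A$ has entries in $\{0,\pm1\}$ and $x$ has entries in $\{0,1\}$.
3) If $f(t)=|t|^p$ with $0<p<1$, basis pursuit succeeds whenever $\gamma(A,F,k)<N^{-(1-p)}$.

*Proof:* See Appendix A.

Part 3 shows that, for $\ell_p$, the exponent in part 2 is optimal up to an absolute factor. Since the hard signals are binary, it is also NP-hard to estimate them with entrywise error below $1/2$.

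## IV. WEAKLY CONVEX RECOVERY OF SIGNALS WITH LARGE ENTRIES

A weakly convex penalty behaves like the $\ell_1$ norm on small vectors. It can improve on $\ell_1$ when the nonzero entries of the signal are large. The next theorem shows that, in the worst case, this improvement cannot be realized efficiently either.

**Theorem 2.** Fix sparsity-inducing penalties with bounded $f$ and $g$, and fix $\lambda>0$ and $0<\varepsilon<1$. Finding the minimizer of $P_1$ is NP-hard under the following two promises.

1) Every pair of $k$-sparse vectors whose nonzero entries have magnitude at least $\hat N^\varepsilon$ is the unique minimizer of $P_1$ for its own measurements.
2) The vector $y$ comes from such a pair.

*Proof:* See Appendix B.

Equivalently, the entries may have magnitude at least 1 while the weak convexity parameters of [1] are multiplied by $\hat N^\varepsilon$. The theorem covers MCP, SCAD, and the exponential and arctangent penalties. It applies to every polynomial-time initialization or continuation scheme.

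## V. CONSTRUCTION OF HARD SENSING MATRICES

The hardness statements above follow from a result that involves no penalty.

**Theorem 3.** There is an absolute constant $c_0\ge1$ such that, for each $0<\varepsilon<1/2$, a deterministic polynomial-time algorithm does the following. Given a Boolean circuit $\mathcal C$ of sufficiently large size $n$, it outputs integers $k$ and $L\ge n$, a matrix $B\in\{0,\pm1\}^{M_0\times N_0}$, and a vector $b\in\{0,1\}^{M_0}$ with these properties.

1) $M_0,N_0\le L^{c_0}$, $k\le L^\varepsilon$, and every column of $B$ has at most $L^\varepsilon$ nonzero entries.
2) $Bx=b$ has a binary solution if and only if $\mathcal C$ is satisfiable. Every binary solution is $k$-sparse.
3) If $\mathcal C$ has at most one satisfying assignment, then

$$\|Bu\|_1\ge L^{-\varepsilon}\|u\|_1\quad\text{for every $L$-sparse }u\in\mathbb R^{N_0}.\tag{4}$$

*Proof:* See Appendix F.

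The rest of this section develops the construction.

### A. Label Systems

**Definition 4.** A *label system* is a finite directed multigraph with the following data. Each node $\alpha$ has a set $V_\alpha$ of labels, which are bit strings of a common length, and a subset $\Sigma_\alpha$ of *admissible* labels. Each arc $\alpha\to\beta$ has a map $\pi:V_\alpha\to V_\beta$.

A *solution* chooses $\sigma_\alpha\in\Sigma_\alpha$ at every node so that $\pi(\sigma_\alpha)=\sigma_\beta$ on every arc. The *size* is the number of nodes and arcs. The *width* is at most $W$ if labels have at most $W$ bits, and all $\Sigma_\alpha$ and $\pi$ are given by circuits of size at most $W$.

A *weighting* $w$ assigns to each node a vector $w_\alpha\in\mathbb R^{V_\alpha}$ supported on $\Sigma_\alpha$. It is *$L$-sparse* if each $w_\alpha$ is. Put

$$\|w\|=\max_\alpha\|w_\alpha\|_1,\qquad \operatorname{res}(w)=\max_{\alpha\to\beta}\|\pi w_\alpha-w_\beta\|_1,\qquad \operatorname{mass}(w)=\max_\alpha\Big|\sum_\sigma w_\alpha(\sigma)\Big|.$$

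The system is *$(L,C)$-rigid* if every $L$-sparse weighting satisfies $\|w\|\le C(\operatorname{res}(w)+\operatorname{mass}(w))$.

A circuit with at most one satisfying assignment gives a rigid system with one node, whose admissible labels are the satisfying assignments. Its labels are too long to enumerate. We will shorten them to $O(\log n)$ bits while preserving rigidity.

### B. Lossless Hashing

Fix an integer $m$, so that $2^m$ bounds all sparsity levels. For a prime $q$ with $2^{20}\le q\le2^m$, put

$$s=\lceil10m/\log q\rceil,\qquad \rho_r=(Y-r)^s\in\mathbb F_q[Y]\quad(r\in\mathbb F_q).$$

Then $2^{10m}\le q^s\le2^{11m}$. For a $d\times h$ array $U=(\varphi_{il})$ of polynomials, define

$$H_r(U)=\Big(\sum_{l=0}^{h-1}\varphi_{il}\,\rho_r^{\,l}\ \bmod\ \rho_r^{\,h}\Big)_{i=1}^d.$$

**Lemma 1.** Suppose $s\le q^{1/8}$ and $dh\le q^{1/8}$. Let $\nu$ be a $2^m$-sparse real vector indexed by $d\times h$ arrays of polynomials of degree at most $q^{1/8}$. For each $0<\theta\le1$, some $r\in\mathbb F_q$ satisfies

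$$\Phi_\theta(H_r\nu)\ge(1-q^{-1/4})\Phi_\theta(\nu).$$

*Proof:* See Appendix C.

The sparsity $2^m$ may be much larger than the number $q$ of seeds. This is what will allow $L$ to exceed $k$.

### C. A Gadget Whose Sparse Weightings Are Global

A *program* of size $T$ has at most $T$ cells, each holding $11m$ bits, and at most $T$ tests. A test is a condition on an ordered triple of cells, given by a circuit of size $m^{O(1)}$. A triple may repeat cells, different tests use different triples, and every cell occurs in a test.

Choose $W\ge\max(m,200)$ and integers $J\ge1$, $h\ge2$ and $1\le D\le Jh$. Assume that the grid $\{0,\dots,h-1\}^J$ has at least $T$ points with coordinate sum at most $D$, and place the cells at distinct such points. Choose a prime $q$ with

$$(Wh^J)^{16}\le q\le2(Wh^J)^{16},\tag{5}$$

and assume $q\le2^m$. Encode strings of $11m$ bits as polynomials of degree below $2s$, using base-$q$ digits.

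A *message* $z$ assigns a polynomial of degree below $2s$ to each cell, and zero to every other grid point. It is *valid* if it encodes strings that pass all tests.

A *symbol* is either an index in $\{0,\dots,h-1\}$ or a seed in $\mathbb F_q$, these alphabets being regarded as disjoint. Put $\chi_a(l)=\mathbf 1_{l=a}$ for an index $a$, and $\chi_a(l)=\rho_a^{\,l}$ for a seed $a$. A *point* is a word $\omega$ of $J$ symbols. Its value is the following sum over the grid:

$$z(\omega)=\sum_i z(i)\prod_{j=1}^J\chi_{\omega_j}(i_j).$$

A *line* is a word in which one symbol has been replaced by $*$. Substituting a symbol $a$ for the star gives a point $\omega|a$ on the line. The value of a line is the tuple $(z(\omega|l))_{l=0}^{h-1}$. It determines the value of every point on the line, since

$$z(\omega|a)=\sum_{l=0}^{h-1}\chi_a(l)\,z(\omega|l).\tag{6}$$

All these polynomials have degree below $(D+2)s$. By (5), both $(D+2)s$ and $4h$ are at most $q^{1/8}$.

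The *gadget* is the following label system.

- A node is a quadruple $\alpha$ of points and lines, in which all lines have the star in the same position.
- Its labels are the quadruples of values $z(\alpha)$, as $z$ ranges over all messages.
- There is an arc $\alpha\to\beta$ if each component of $\beta$ is a component of $\alpha$ or a point on a line of $\alpha$. Its map is $z(\alpha)\mapsto z(\beta)$, which is well defined by (6).
- If the last three components of $\alpha$ are the cells of a test, a label is admissible when their values encode strings passing that test. At other nodes all labels are admissible.

For a real vector $\nu$ indexed by valid messages, let $E\nu$ be the weighting obtained by pushing $\nu$ forward under each map $z\mapsto z(\alpha)$. It has zero residual.

**Lemma 2.** Let $w$ be an $L$-sparse weighting of the gadget, and let $j\ge1$ be an integer with $2^jL\le2^m$. There is a $2^jL$-sparse vector $\nu$ on valid messages such that

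$$\|w-E\nu\|\le q\operatorname{res}(w)+W^{-j}\|w\|.$$

*Proof:* See Appendix D.

The proof uses $\Phi_\theta$, with $\theta$ just below 1, as a potential. Passing from points to lines loses almost none of it. By Lemma 1, neither does passing back with a suitable seed. Hence a single point $\tau$ nearly attains the maximum potential over all nodes. Strict concavity then forces the value at $\tau$ to determine all other values, apart from a small amount of weight.

### D. Shortening the Labels

**Lemma 3.** There are absolute positive integers $c_1,c_2$ for which the following holds. Let $\Gamma$ have width at most $W$, and choose parameters as in Section V-C with $T=W^{c_1}$. In time polynomial in $q^J$ and the size of $\Gamma$, one can construct a system $\Gamma'$ with these properties.

1) Its size is at most $q^{c_2J}$ times that of $\Gamma$. Its labels have at most $c_2hDm$ bits, and its width is at most $(hDm)^{c_2}$.
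2) It has a solution if and only if $\Gamma$ does.
3) Suppose $\Gamma$ is $(2^jL,C)$-rigid, where $C\ge1$, $2^{j+1}L\le2^m$ and $W^j\ge52C$. Then $\Gamma'$ is $(L,52qC)$-rigid.

*Proof:* See Appendix E.

With constant $J$, the lemma replaces the width by its square root. Once the width is polylogarithmic, a final application with constant $h$ and $D$ produces labels of $O(m)$ bits.

## VI. CONCLUSION

For a fixed pair of sparsity-inducing penalties, the DNSP is vacuous, or implies recovery by linear programming, or leaves recovery NP-hard. Hardness persists for polynomially small null space constants. It also persists for bounded weakly convex programs that recover all sparse signals with large entries.

These are worst-case statements. They do not rule out gains from non-convex methods on random matrices, such as those observed in [1], but an explanation of such gains must use more than the conditions studied here. The constant $c$ given by our proof is small, and its optimal value remains open.

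## APPENDIX A
## PROOF OF THEOREM 1 AND COROLLARY 1

*Case 1.* Let $u$ be $t$ times the first coordinate vector, and take $S_1=\{1\}$ and $S_2=\emptyset$. If (3) holds, then

$$f(t)\le\gamma\sum_ig(tA_{i1})\le\gamma\,g(t)\sum_i\max(1,|A_{i1}|)$$

for all $t>0$. Thus $\hat\gamma<\infty$ implies $\Delta<\infty$.

*Case 2.* Take $a_j$ from Property 1 for $g$. The functions $f(a_jt)/g(a_j)$ are non-decreasing on $[0,\infty)$ and bounded by $\Delta\max(1,t)$. By Helly's selection theorem, a subsequence converges pointwise to a function $\psi$. The ratio $\psi(t)/t$ is non-increasing and at most $\Delta$, so it has a finite limit $\mu\ge0$ as $t\downarrow0$. The choice of $\mu$ depends only on $f$ and $g$.

Apply (3) to $a_jt(u,v)$ and divide by $t\,g(a_j)$. Letting $j\to\infty$ along the subsequence, and then $t\downarrow0$, gives

$$\mu\|u_{S_1}\|_1+\|v_{S_2}\|_1\le\gamma\big(\mu\|u_{S_1^c}\|_1+\|v_{S_2^c}\|_1\big).\tag{7}$$

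If $\mu>0$, fix a rational $\mu'>0$ with $\gamma\max(\mu/\mu',\mu'/\mu)<1$. Then (7) holds for $\mu'$ with a constant below 1. By the triangle inequality, $(x,e)$ is the unique feasible minimizer of $\mu'\|\tilde x\|_1+\|\tilde e\|_1$.

If $\mu=0$, then (7) shows that every minimizer of $\|y-A\tilde x\|_1$ has residual $e$. This determines $Ax$. Now take $v=0$ in (3) and apply Property 1 to $f$. We get $\gamma(A,\ell_1,k_1)\le\gamma<1$, so basis pursuit recovers $x$. This last step also proves part 1 of the corollary.

*Case 3.* Put $p=(1+p_0)/2$ and $\varepsilon=(1-p)/12$. Apply Theorem 3, and write $\kappa=L^\varepsilon$. We first bound the null space constants when $\mathcal C$ has at most one satisfying assignment. Implied constants may depend on $f$ and $g$.

By (4) and the bound on the columns of $B$, every $u$ satisfies

$$\|u\|_1\le\kappa\|Bu_L\|_1+\|u_{-L}\|_1\le\kappa\|Bu\|_1+(\kappa^2+1)\|u_{-L}\|_1.\tag{8}$$

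Therefore every $w\in\ker B$ satisfies

$$\|w\|_1\le3\kappa^2\|w_{-L}\|_1.\tag{9}$$

Suppose that $p(f)<p$, and let $w\ne0$ be any vector satisfying (9). The entries of $w_{-L}$ have magnitude at most $t=\|w\|_1/L$. Hence $F(w_{-L})\ge\|w_{-L}\|_1f(t)/t\ge Lf(t)/(3\kappa^2)$. Property 1 now gives

$$k\,f(\|w\|_1)\le3C_fk\kappa^2L^{p-1}F(w_{-L})=O\big(L^{-3(1-p)/4}\big)F(w_{-L}).\tag{10}$$

The same holds for $g$ and $G$ if $p(g)<p$.

*(a) Suppose $p(f)=p_0$.* Let $A$ and $y$ consist of $2L$ stacked copies of $B$ and $b$, and set $k_1=k_2=k$. A binary solution $x$ of $Bx=b$ satisfies (1) with $e=0$.

If $Au+v=0$, repetition gives $\|v_{-L}\|_1\ge\|v\|_1/2=L\|Bu\|_1$. The stacked vector $w=[u;v]$ has $\|w_{-L}\|_1\ge\|u_{-L}\|_1+\|v_{-L}\|_1$. Together with (8), these inequalities show that $w$ satisfies (9).

We have $F(u_{S_1})\le kf(\|w\|_1)$. Since $2k\le L$, we also have

$$F(w_{-L})\le F(u_{S_1^c})+\Delta G(v_{S_2^c}).$$

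Finally, repetition gives $G(v_{S_2})\le(k/L)G(v_{S_2^c})$. By (10), $\hat\gamma=O(L^{-3(1-p)/4})$.

*(b) Suppose $p(g)=p_0$.* If $Bx=b$ has at most one real solution, linear algebra decides satisfiability. Otherwise, compute a rational solution $y_0$. Compute also a basis matrix $Z\in\mathbb Q^{N_0\times d}$ of $\ker B$ that contains the $d\times d$ identity among its rows.

Let $A$ and $y$ consist of $d$ stacked copies of $Z$ and $y_0$, and set $k_1=d$ and $k_2=dk$. A binary solution $e_0$ of $Be_0=b$ gives $y_0=Zx+e_0$ for some $x$. Thus (1) holds, and $x$ determines $e_0$.

If $Au+v=0$, put $w=Zu\in\ker B$. Since $\|u\|_\infty\le\|w\|_1$, the left side of (3) is at most $d(\Delta+k)g(\|w\|_1)$. Moreover,

$$G(v_{S_2^c})\ge d\,G(w)-dk\,g(\|w\|_1).$$

Applying (10) to $g$ again gives $\hat\gamma=O(L^{-3(1-p)/4})$.

In both constructions $\hat N\le L^{3c_0}$. For large $n$ we therefore have $\hat\gamma\le L^{-(1-p)/2}\le\hat N^{-c(1-p_0)}$, with $c=1/(12c_0)$.

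Now let $\mathcal C$ be arbitrary. Run the supposed recovery algorithm within its time bound, and accept only if its output yields a binary solution of $Bx=b$. Unsatisfiable circuits are always rejected. Uniquely satisfiable circuits meet the promise and are accepted with probability at least $1/2$. Hence $\mathrm{NP}=\mathrm{RP}$.

For part 2 of the corollary, use $A=B$ and $y=b$, and apply (10) to $\ker B$. For part 3, every null vector satisfies

$$\|w_S\|_1^p\le\|w_S\|_p^p\le\gamma\|w_{S^c}\|_p^p\le\gamma N^{1-p}\|w_{S^c}\|_1^p$$

for $|S|\le k$, where $\gamma=\gamma(A,F,k)$. So the $\ell_1$ null space constant is below 1. ∎

## APPENDIX B
## PROOF OF THEOREM 2

Apply Theorem 3 with $\varepsilon/3$, and let $A$ be the matrix of construction (a). When $\mathcal C$ has at most one satisfying assignment, every null vector $w$ of $[A\ I]$ satisfies (9) with $\kappa=L^{\varepsilon/3}$. Put

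$$a=\hat N^\varepsilon\ge L^\varepsilon,\qquad C_-=\min(\lambda f(1),g(1)),\qquad C_+=\max(\lambda\sup f,\sup g).$$

Let $[x;e]$ have support $S$ of size at most $2k$, with nonzero entries of magnitude at least $a$. Definition 1 gives $f(t)\ge f(1)\min(|t|,1)$. For $|t_0|\ge a$, it also gives $f(t_0)-f(t_0+t)\le f(t_0)\min(|t|/a,1)$. The same bounds hold for $g$. Adding a null vector $w\ne0$ therefore increases the objective by at least

$$C_-\sum_{i\notin S}\min(|w_i|,1)-C_+\sum_{i\in S}\min(|w_i|/a,1).$$

If at least $L$ entries of $w$ have magnitude at least 1, this is at least $C_-(L-2k)-2kC_+$. Otherwise, by (9), it is at least

$$C_-\|w_{-L}\|_1-\frac{C_+}{a}\|w\|_1\ge\Big(\frac{C_-}{3\kappa^2}-\frac{C_+}{a}\Big)\|w\|_1.$$

Both bounds are positive for large $L$, which establishes the first promise.

Let $y$ consist of $2L$ copies of $\hat Nb$. If $\mathcal C$ is uniquely satisfiable, the minimizer is $(\hat Nx,0)$ for a binary solution $x$ of $Bx=b$. Conclude as in Appendix A. ∎

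## APPENDIX C
## PROOF OF LEMMA 1

Assume $\nu\ne0$. Let $\mathcal S$ be the set of polynomials occurring in the support of $\nu$, so that $|\mathcal S|\le2^mq^{1/8}$. For $P\in\mathbb F_q[Z_0,\dots,Z_{s-1}]$, write $P[\varphi]=P(\varphi,\varphi',\dots,\varphi^{(s-1)})$.

Consider polynomials $P$ of degree below $\lfloor q^{1/4}\rfloor$ in each variable. They form a space of dimension at least $q^{s/5}\ge2^{2m}$. Each $P[\varphi]$ has degree below $q^{1/2}$. Requiring $P[\varphi]=0$ for all $\varphi\in\mathcal S$ imposes at most $2^{m+1}q^{5/8}<2^{2m}$ linear equations. Choose a nonzero solution $P_0$.

While $P_i$ is nonconstant, let $P_{i+1}$ be its derivative with respect to the variable of largest index that occurs in it. All individual degrees are below $q$, so this sequence ends in a nonzero constant. For $\varphi\in\mathcal S$, let $i(\varphi)$ be the least $i$ with $P_{i+1}[\varphi]\ne0$. Let $R_\varphi$ be the set of roots of that polynomial. Then $|R_\varphi|\le q^{1/2}$.

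We claim that distinct $\varphi,\psi\in\mathcal S$ are distinct modulo $\rho_r$ whenever $r\notin R_\varphi\cup R_\psi$. Suppose otherwise, and assume $i=i(\varphi)\le i(\psi)$. Let $Z_l$ be the variable of largest index in $P_i$, and let $a$ be the order of vanishing of $\psi-\varphi$ at $r$. Then $l<s\le a<q$, so $(\psi-\varphi)^{(l')}$ vanishes to order exactly $a-l'$ for each $l'\le l$. Taylor expansion gives

$$0=P_i[\psi]-P_i[\varphi]\equiv P_{i+1}[\varphi]\,(\psi-\varphi)^{(l)}\pmod{(Y-r)^{a-l+1}}.$$

Indeed, the other linear terms vanish to order at least $a-l+1$, and the nonlinear terms vanish to order at least $2(a-l)\ge a-l+1$. The displayed product vanishes to order exactly $a-l$, a contradiction.

For an array $U$ in the support of $\nu$, let $R_U$ be the union of the sets $R_\varphi$ over its entries. Then $|R_U|\le q^{5/8}$. The map $H_r$ is injective on those $U$ with $r\notin R_U$. Otherwise, in a row where two colliding arrays differ, the first unequal entries would be congruent modulo $\rho_r$.

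Let $\nu_r$ be the restriction of $\nu$ to the arrays with $r\in R_U$. Injectivity and subadditivity give

$$\Phi_\theta(H_r\nu)\ge\Phi_\theta(\nu)-2\Phi_\theta(\nu_r).$$

The average of $\Phi_\theta(\nu_r)$ over $r$ is at most $q^{-3/8}\Phi_\theta(\nu)$. Since $2q^{-3/8}\le q^{-1/4}$, the lemma follows. ∎

## APPENDIX D
## PROOF OF LEMMA 2

Put $\theta=1-1/m$, $\Phi=\Phi_\theta$ and $\delta=q^{-1/4}$. By Hölder's inequality, a $2^m$-sparse vector $\nu$ satisfies

$$\|\nu\|_1^\theta\le\Phi(\nu)\le2\|\nu\|_1^\theta.\tag{11}$$

For a $2^{m+1}$-sparse vector, the same holds with 4 in place of 2. Write $\Phi^*(w)=\max_\alpha\Phi(w_\alpha)$. For a point $\tau$, let $w_\tau$ be the vector at the node $(\tau,\tau,\tau,\tau)$. It is indexed by the possible values $\xi=z(\tau)$.

**Proposition 1.** If $w$ is $2^m$-sparse and $\operatorname{res}(w)\le1/q$, then some point $\tau$ satisfies

$$\Phi(w_\tau)\ge(1-J\delta)\Phi^*(w)-2J\delta.$$

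*Proof:* On every arc,

$$|\Phi(\pi w_\alpha)-\Phi(w_\beta)|\le\Phi(\pi w_\alpha-w_\beta)\le4q^{-\theta}\le\delta.\tag{12}$$

Start at a node attaining $\Phi^*(w)$. Process each of the $J$ positions once, beginning with the position of the star if there is one.

To process a position, first put a star there in all four components. The new node has an arc to the old one, so by (12) the potential drops by at most $\delta$. The labels of the new node are $4\times h$ arrays. Apply Lemma 1 to its vector, and substitute the resulting seed $r$ for all four stars. By (6), $H_r$ factors through the map of this arc.

Using (12) again, these two moves turn a potential $X$ into one of at least $(1-\delta)X-2\delta$. After all positions are processed, the four components are the same point. ∎

**Proposition 2.** Let $w$ be $L$-sparse with $2L\le2^m$, $\|w\|=1$ and $\operatorname{res}(w)\le1/q$. There is an $L$-sparse $\nu$ on valid messages with $\|w-E\nu\|\le1/W$.

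*Proof:* Take $\tau$ from Proposition 1. Since $\Phi^*(w)\le2$, we have $\Phi(w_\tau)\ge\Phi^*(w)-4J\delta$.

*Step 1: the value at $\tau$ nearly determines the other labels.* Call a node $\alpha$ *anchored* if its first component is $\tau$. Let $\pi_\alpha$ be the map of its arc to $(\tau,\tau,\tau,\tau)$. This map is onto, and (12) gives

$$\Phi(w_\alpha)-\Phi(\pi_\alpha w_\alpha)\le5J\delta.$$

For each value $\xi$, choose $\sigma_\alpha(\xi)\in\pi_\alpha^{-1}(\xi)$ at which $|w_\alpha|$ is largest. Let $a_1\ge a_2\ge\cdots$ be the nonzero magnitudes in this fiber, and let $a\le1$ be their sum. Since $a_i\le a/2$ for $i\ge2$,

$$\sum_ia_i^\theta-a^\theta=\sum_ia_i\big(a_i^{-1/m}-a^{-1/m}\big)\ge(2^{1/m}-1)\sum_{i\ge2}a_i\ge\frac{\ln2}{m}\sum_{i\ge2}a_i.$$

Also $|(\pi_\alpha w_\alpha)(\xi)|\le a$. Summing over fibers shows that the labels not chosen carry total absolute weight at most $8Jm\delta$. Move their weights to the chosen labels, and then replace $\pi_\alpha w_\alpha$ by $w_\tau$. This gives

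$$\|w_\alpha-\sigma_\alpha w_\tau\|_1\le16Jm\delta+1/q\le\delta_1,\qquad \delta_1:=17Jm\delta.\tag{13}$$

Measure a set of values $\xi$ by the sum of $|w_\tau(\xi)|$ over it. Then (13) has two consequences.

(i) For each anchored $\alpha$, the label $\sigma_\alpha(\xi)$ is admissible outside a set of measure at most $\delta_1$.

(ii) For each arc $\pi:\alpha\to\beta$ between anchored nodes, $\pi(\sigma_\alpha(\xi))=\sigma_\beta(\xi)$ outside a set of measure at most $2\delta_1$.

For (ii), note that both labels have first component $\xi$. Twice the measure of the disagreement set therefore equals $\|\pi\sigma_\alpha w_\tau-\sigma_\beta w_\tau\|_1$, which is at most $2\delta_1+1/q$.

*Step 2: decoding messages.* For a point or line $\omega$, let $[\omega]=(\tau,\omega,\omega,\omega)$, and let $\zeta_\xi(\omega)$ be the last component of $\sigma_{[\omega]}(\xi)$. Define $z_\xi(i)=\zeta_\xi(i)$ on the grid. By the definition of the label sets, $z_\xi$ is a message.

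For a test on cells $i,i',i''$, apply (i) to the node $(\tau,i,i',i'')$. Apply (ii) to its arcs to $[i]$, $[i']$ and $[i'']$. It follows that $z_\xi$ is valid outside a set of measure at most $7T\delta_1\le7h^J\delta_1$.

Restrict $w_\tau$ to the values $\xi$ for which $z_\xi$ is valid, and let $\nu$ be its push-forward under $\xi\mapsto z_\xi$. Then $\nu$ is $L$-sparse. Put $w'=w-E\nu$.

*Step 3: $w'$ is small at every point.* Fix a point $\tau'$, and consider the lines

$$\omega=(\tau'_1,\dots,\tau'_{l-1},*,i_{l+1},\dots,i_J),\qquad1\le l\le J,$$

where $i_{l+1},\dots,i_J$ are indices. For each such line, take the arcs from $[\omega]$ to $[\omega|a]$ with $a\in\{0,\dots,h-1,\tau'_l\}$. There are at most $(h+1)(h^J-1)/(h-1)\le3h^J$ such arcs.

If the equality in (ii) holds on all of them, then (6) and induction on $l$ give $\zeta_\xi(\tau')=z_\xi(\tau')$. Hence, outside a set of measure at most $13h^J\delta_1$, this identity holds and $z_\xi$ is valid.

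By (13) at $[\tau']$, the vector $w_{\tau'}$ is within $\ell_1$ distance $2\delta_1$ of the push-forward of $w_\tau$ under $\xi\mapsto\zeta_\xi(\tau')$. Therefore

$$\|w'_{\tau'}\|_1\le26h^J\delta_1+2\delta_1\le\delta_2,\qquad\delta_2:=476\,Jmh^J\delta.$$

*Step 4: $w'$ is small at every node.* By (5) and $m\le W$, we have $\delta_2\le476/W^3$. The weighting $w'$ is $2L$-sparse and has the same residual as $w$. Applying Proposition 1 to it, and using Step 3, gives

$$(1-J\delta)\Phi^*(w')\le2\delta_2^\theta+2J\delta\le4\delta_2^\theta.$$

So $\Phi^*(w')\le8\delta_2^\theta$. Since $\theta\ge1/2$ and $W\ge200$, (11) yields $\|w'\|\le64\delta_2\le1/W$. ∎

To prove Lemma 2, repeat the following operation at most $j$ times. If the current weighting has norm greater than $q\operatorname{res}(w)$, rescale it, apply Proposition 2, and subtract the correspondingly rescaled $E\nu$.

Each operation leaves the residual unchanged, divides the norm by at least $W$, and at most doubles the sparsity. The assumption $2^jL\le2^m$ permits all $j$ operations. The sum of the vectors $\nu$ is $2^jL$-sparse and gives the required bound. ∎

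## APPENDIX E
## PROOF OF LEMMA 3

*Construction.* Choose a prime $q_0\in[W^{16},2W^{16}]$. Regard a label $\sigma$ of $\Gamma$ as a polynomial of degree below $W$ over $\mathbb F_{q_0}$. For $r\in\mathbb F_{q_0}$, let $H^0_r(\sigma)$ be its hash from Section V-B, with the prime $q_0$ and a $1\times1$ array. This hash fits in $11m$ bits. By Lemma 1, every $2^m$-sparse vector $\nu$ on the labels of one node satisfies

$$\|\nu\|_1\le2\max_r\|H^0_r\nu\|_1.\tag{14}$$

Add an identity loop at each node of $\Gamma$. For each arc $\pi:\alpha\to\beta$, form a circuit with input $\sigma$. It checks that $\sigma\in\Sigma_\alpha$ and $\pi(\sigma)\in\Sigma_\beta$, and computes $H^0_r(\sigma)$ and $H^0_r(\pi(\sigma))$ for every $r$.

Give each wire a cell, and assemble each hash in a chain of cells, one bit at a time. The tests require that input cells hold bits, that each other cell is computed correctly from at most two earlier cells, and that both checks accept. This is a program of size $W^{c_1}$ for an absolute $c_1$. Its valid messages correspond bijectively to the labels $\sigma\in\Sigma_\alpha$ with $\pi(\sigma)\in\Sigma_\beta$.

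The system $\Gamma'$ contains one gadget for each of these programs. It also has a *port* node $(\alpha,r)$ for every node $\alpha$ of $\Gamma$ and every $r\in\mathbb F_{q_0}$. All strings of $11m$ bits are admissible at a port.

If cell $i$ in the gadget of $\alpha\to\beta$ holds $H^0_r(\sigma)$, add an arc from $(i,i,i,i)$ to $(\alpha,r)$. If it holds $H^0_r(\pi(\sigma))$, add an arc to $(\beta,r)$. These arcs decode the polynomial to its string, and send polynomials that encode no string to zero.

*Part 1.* A gadget has at most $(q+h+1)^{4J}$ nodes, so its size is $q^{O(J)}$. A label consists of at most $4h(D+2)s$ field elements, which is $O(hDm)$ bits. Each label set is an $\mathbb F_q$-linear space and each arc map inside a gadget is linear. They can be computed by linear algebra. These sets and maps, the tests, and the decoding maps all have circuits of size $(hDm)^{O(1)}$.

*Part 2.* A solution of $\Gamma$ gives a valid message for each gadget, and hence a solution of $\Gamma'$.

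Conversely, given a solution of $\Gamma'$, read a message from the nodes $(i,i,i,i)$ of each gadget. The arcs from the test nodes show that it is valid, so it determines an input $\sigma$. Let $\sigma_\alpha$ be the input for the added loop at $\alpha$. For an arc $\alpha\to\beta$ with input $\sigma$, the ports show that $\sigma$ and $\sigma_\alpha$ agree as polynomials at every point of $\mathbb F_{q_0}$. Hence $\sigma=\sigma_\alpha$. Likewise $\pi(\sigma)=\sigma_\beta$.

*Part 3.* Let $w'$ be an $L$-sparse weighting of $\Gamma'$, and put

$$\eta=q\operatorname{res}(w')+W^{-j}\|w'\|.$$

For each arc $\pi:\alpha\to\beta$, Lemma 2 gives a $2^jL$-sparse vector $\nu_\pi$ on $\Sigma_\alpha$ that reproduces $w'$ on its gadget with error at most $\eta$. Thus, for every $r$,

$$\|w'_{(\alpha,r)}-H^0_r\nu_\pi\|_1\le2\eta,\qquad\|w'_{(\beta,r)}-H^0_r\pi\nu_\pi\|_1\le2\eta.$$

Define a weighting $w$ of $\Gamma$ by letting $w_\alpha$ be the vector obtained from the added loop at $\alpha$. Applying (14) to differences gives

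$$\|\nu_\pi-w_\alpha\|_1\le8\eta,\qquad\|\pi\nu_\pi-w_\beta\|_1\le8\eta.$$

Push-forward preserves the sum of the entries and does not increase the $\ell_1$ norm. Consequently,

$$\operatorname{res}(w)\le16\eta,\qquad\operatorname{mass}(w)\le\operatorname{mass}(w')+\eta,\qquad\|w'\|\le\|w\|+9\eta.$$

Rigidity of $\Gamma$ now gives

$$\|w'\|\le26C\eta+C\operatorname{mass}(w')\le26qC\big(\operatorname{res}(w')+\operatorname{mass}(w')\big)+\tfrac12\|w'\|.$$

Rearranging proves the claim. ∎

## APPENDIX F
## PROOF OF THEOREM 3

Let $K$ be a constant to be fixed below. Put $m=2\lceil K\log n\rceil$ and $L=2^{m/2}\ge n^K$. We take $n$ large in terms of $K$. All implied constants in this appendix are independent of $K$.

Start with one node whose admissible labels are the satisfying assignments of $\mathcal C$. Counting inputs in the circuit size, this system has width at most $n$. If $\mathcal C$ has at most one satisfying assignment, the system is $(L',1)$-rigid for every $L'$.

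*Square-root rounds.* Put $W_*=(\log n)^{5c_2}$. While the current width bound $W$ is at least $W_*$, apply Lemma 3 with

$$J=8c_1c_2,\qquad h=\lceil W^{c_1/J}\rceil,\qquad D=Jh.$$

The new width is at most $(4Jm)^{c_2}W^{1/4}\le W^{1/2}$. We may therefore use the successive bounds $n,n^{1/2},n^{1/4},\dots$, and there are at most $\log\log n$ rounds. In each round $q^J=W^{O(1)}$. The product of the width bounds is at most $n^2$, so the size remains $n^{O(1)}$.

*Last round.* Apply Lemma 3 once more, with

$$W=W_*,\qquad J=\lceil\sqrt{\log n}\,\rceil,\qquad h=2,\qquad D=10c_1c_2+1.$$

There is room for the cells because $\binom JD\ge W_*^{c_1}$. Here $q=2^{O(\sqrt{\log n})}$, so $q^J=n^{O(1)}$. The final labels have at most $2c_2Dm$ bits.

*Rigidity.* Choose an absolute $c_3$ such that $n^{c_3}$ bounds both the final size and the product of the factors $52q$ over all rounds. Fix $K\ge\max(c_3+2,\,2c_3/\varepsilon)$. Then $q\le2^m$ in every round, as required.

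Let $R\le\log\log n+1$ be the number of rounds, and put

$$j=\Big\lceil\frac{(c_3+1)\log n}{\log\log n}\Big\rceil.$$

In every round, $W^j\ge n^{c_3+1}\ge52n^{c_3}$. Also $2^{jR+1}\le n^{c_3+2}\le L$, so $2^{jR+1}L\le2^m$. Part 3 of Lemma 3 therefore applies successively at the sparsity levels $2^{jR}L,\,2^{j(R-1)}L,\dots,L$. If $\mathcal C$ has at most one satisfying assignment, the final system is $(L,n^{c_3})$-rigid.

*The matrix.* Let $k$ be the number of nodes of the final system. Index the columns of $B$ by pairs consisting of a node and an admissible label, so that a vector $u$ is a weighting. For each arc, include the rows that compute $\pi u_\alpha-u_\beta$, with right-hand side 0. For each node, include the row that computes $\sum_\sigma u_\alpha(\sigma)$, with right-hand side 1.

The entries of $B$ lie in $\{0,\pm1\}$. Both dimensions are at most $n^{c_3}2^{2c_2Dm}\le L^{c_0}$, where $c_0=1+4c_2D$ is absolute. All labels can be enumerated in polynomial time. Both $k$ and the number of nonzero entries per column are at most $n^{c_3}\le L^\varepsilon$. This proves part 1.

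A binary solution of $Bx=b$ selects exactly one admissible label at each node, consistently on all arcs. Such solutions are exactly the indicator vectors of solutions of the final system. Part 2 of Lemma 3 now gives part 2 of the theorem.

Finally, suppose $\mathcal C$ has at most one satisfying assignment. By rigidity, every $L$-sparse $u$ satisfies

$$\|u\|_1\le k\|u\|\le n^{2c_3}\big(\operatorname{res}(u)+\operatorname{mass}(u)\big)\le L^\varepsilon\|Bu\|_1.$$

This proves part 3. ∎
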